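\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tq}{\tilde q}

\title{Masked Predictors as Joint Distributions:\\
The Query Cost of Making Conditionals Coherent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a masked language or diffusion model are in general not the
conditionals of any one distribution, so different decoding orders generate
different laws. We bound the number of model calls per prediction needed to
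reduce this disagreement to $\delta$ while staying close to the data
distribution. Let $n$ be the sequence length and $V$ the vocabulary size. For
models that are accurate on average, the optimal number is
$V^{\Theta(\sqrt{n\ln(1/\delta)})}$ when $e^{-n}\le\delta\le1/n$. For models
that are accurate in every context, $O(Vn^3/\delta^2)$ calls suffice, and a
fixed power of $1/\delta$ is necessary up to a polynomial factor in $n$. Exact
coherence needs $2^{\Omega(n)}$ calls, even if every conditional already has
exponentially small relative error. These lower bounds are unconditional and
allow $2^{n/4}$ bits of precomputed advice. If pseudorandom functions exist,
polynomial-time black-box repair to exact coherence is also impossible for
models of polynomial size.
\end{abstract}

\noindent\textbf{Area of research:} Machine Learning Theory, Masked Generative
Models, Probabilistic Inference, Query Complexity.

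\section{Introduction}

Order-agnostic autoregressive models~\cite{uria}, masked language
models~\cite{bert} and masked diffusion models~\cite{ou} use one network to
predict any token from any subset of the others. Nothing forces these
predictions to obey Bayes' rule, and trained models violate
it~\cite{hennigen,sana}. Proposed remedies include consistency
penalties~\cite{liu} and projection onto a joint
law~\cite{gokhale,hennigen,wu}. A penalty gives no guarantee, and a full
projection works on a table of exponential size. Fixing one decoding order
defines a joint law, but does not supply that law's other conditionals. This
leaves a basic question open: can an accurate masked model be turned into a
coherent one at polynomial cost per prediction?

We formulate the question for black-box access to the model and show that the
answer is no. We also find the cost of approximate coherence, up to constants
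in the exponent. There are three parts.

First, suppose that every conditional has small relative error. Importance
sampling then reduces the incoherence to $\delta$ at a cost polynomial in
$1/\delta$. We prove that a power of $1/\delta$ is unavoidable and that exact
coherence has exponential cost. The repair is free to choose any joint law
near the data distribution, so this does not follow from the hardness of
exact marginalization.

Second, the obstruction does not depend on the model being a huge table. Under
a standard cryptographic assumption it occurs for polynomial-size circuits.

Third, suppose that the model is accurate only on average over decoding
orders, which is the kind of guarantee that training gives. Then even a small
constant $\delta$ costs $V^{\Omega(\sqrt n)}$ calls, and we give matching
bounds for $\delta\le1/n$.

Section~2 defines predictors and repairs. Section~3 contains the theorems and
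their proofs. Section~4 states their limits, Section~5 compares them with
earlier work, and Section~6 concludes.

\section{Mathematical Framework}

\subsection{Masked Predictors and Decoding Laws}

Let $\Sigma\supseteq\{0,1\}$ be a vocabulary of size $V$. A \emph{context}
$x_S$ assigns tokens to a set $S\subseteq[n]$, and the other positions are
\emph{masked}. For a measure $W$ on $\Sigma^n$, $W(x_S)$ is the mass of the
sequences that extend $x_S$. Total variation distance is written
$\|\cdot\|=\frac12|\cdot|_1$.

\begin{definition}[Masked Predictor]
A \emph{predictor} $q$ gives a distribution $q_i(\cdot\mid x_S)$ on $\Sigma$
for every context $x_S$ and every $i\notin S$. One \emph{call} at $x_S$ returns
these distributions for all $i\notin S$. For an order $\sigma$ of $[n]$ whose
first $k$ positions form the set $S_k$, the \emph{decoding law} is
\[
q^\sigma(x)=\prod_{k=1}^n q_{\sigma(k)}(x_{\sigma(k)}\mid x_{S_{k-1}}).
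\]
The \emph{prefix probability} $q^\sigma(x_{S_k})$ is the product of the first
$k$ factors.
\end{definition}

\subsection{Coherence and Accuracy}

\begin{definition}[Incoherence and Error]
With $\sigma,\tau$ independent uniform orders and $P$ a law on $\Sigma^n$,
\[
\inc(q)=\E_{\sigma,\tau}\|q^\sigma-q^\tau\|,\qquad
\err(q,P)=\E_\sigma\|q^\sigma-P\|.
\]
\end{definition}

\begin{proposition}[Coherence Is a Joint Law]\label{prop:joint}
We have $\inc(q)=0$ if and only if some law $W$ satisfies
\begin{equation}\label{eq:joint}
W(x_S)\,q_i(x_i\mid x_S)=W(x_{S\cup\{i\}})
\quad\text{for all $x$, $S$ and $i\notin S$.}
\end{equation}
Moreover $\inc(q)\le2\err(q,W)$ for every law $W$, and the mixture
$\bar q=\E_\sigma q^\sigma$ satisfies $\err(q,\bar q)\le\inc(q)$ and
$\|\bar q-P\|\le\err(q,P)$.
\end{proposition}

\begin{proof}
Applying \eqref{eq:joint} along an order gives $q^\sigma=W$. Conversely, if
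all decoding laws equal $W$, use an order that begins with $S$ and then $i$.
The inequalities follow from the triangle inequality and convexity.
\end{proof}

Throughout, $0<\varepsilon\le1/20$ and $0\le\delta\le1/10$.

\begin{definition}[Two Promises]
The pair $(q,P)$ meets the \emph{average promise} if $\err(q,P)\le\varepsilon$.
It meets the \emph{uniform promise} if, whenever $P(x_S)>0$ and $i\notin S$,
\[
e^{-\varepsilon/n}P(x_i\mid x_S)\le q_i(x_i\mid x_S)\le
e^{\varepsilon/n}P(x_i\mid x_S).
\]
\end{definition}

The uniform promise gives $e^{-\varepsilon}P\le q^\sigma\le e^{\varepsilon}P$
for every $\sigma$, so it implies the average promise. The excess training loss
of an order-agnostic or masked diffusion model is
$\E_\sigma\mathrm{KL}(P\,\|\,q^\sigma)$~\cite{uria,ou}. By Pinsker's
inequality, an excess loss of at most $2\varepsilon^2$ also implies the average
promise.

\subsection{Repairs}

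\begin{definition}[Repair]
A \emph{repair with $Q\ge1$ calls and $s$ bits of advice} has a random seed
$\omega$ and an advice string $\alpha\in\{0,1\}^s$, which may be any function
of $(q,P,\omega)$. Given $(x_S,i,\omega,\alpha)$, a deterministic algorithm
makes at most $Q$ adaptive calls to $q$ and returns a distribution
$\tq_i(\cdot\mid x_S)$. It is a \emph{$\delta$-repair} for a promise if every
pair $(q,P)$ that meets the promise has
\[
\E_\omega\inc(\tq)\le\delta,\qquad \E_\omega\err(\tq,P)\le1/5.
\]
\end{definition}

The advice can hold a second network, trained offline with unlimited access to
$q$ and $P$. The accuracy requirement is weak, which strengthens the lower
bounds. Our algorithms use no advice and achieve error $O(\varepsilon+\delta)$.

\section{Core Theorems}

\subsection{Marginal Level: From Estimates to a Predictor}

For nonnegative vectors $f,g\ne0$, the triangle inequality gives
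\begin{equation}\label{eq:normalize}
|f|_1\left\|\frac{f}{|f|_1}-\frac{g}{|g|_1}\right\|
\le\tfrac12|f-g|_1+\tfrac12\bigl||g|_1-|f|_1\bigr|\le|f-g|_1 .
\end{equation}

\begin{lemma}[Normalized Estimates]\label{lem:estimates}
Let $w$ be a measure on $\Sigma^n$ of mass $Z>0$, and let $W=w/Z$. Given
numbers $\hat w(x_S)\ge0$, take $\tq_i(x_i\mid x_S)$ proportional to
$\hat w(x_{S\cup\{i\}})$, or uniform if these all vanish. For every order
$\sigma$,
\[
\|\tq^\sigma-W\|\le\frac1Z\sum_{k=1}^n\sum_{x_{S_k}}
|\hat w(x_{S_k})-w(x_{S_k})|.
\]
\end{lemma}

\begin{proof}
Couple the two laws one token at a time. Their distance is at most the sum over
$k$ of the $W$-expected distance between their $k$th conditionals. Apply
\eqref{eq:normalize} in each context. The resulting bound also holds when
$g=0$, since distances are at most $1$.
\end{proof}

\subsection{Uniform Level: Polynomially Many Calls Suffice}

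\begin{theorem}[Uniform Upper Bound]\label{thm:uni-upper}
For $\delta>0$, the uniform promise has a $\delta$-repair with no advice,
$O(Vn^3/\delta^2)$ calls and expected error at most $\varepsilon+\delta/2$.
\end{theorem}

\begin{proof}
Let $w=W$ be the left-to-right decoding law of $q$. To estimate $W(x_S)$, fix
an order $\pi$ beginning with $S$. Complete $x_S$ to $x$ by decoding along
$\pi$, and record $W(x)$ divided by the probability of that completion. Since
$W\le e^{2\varepsilon}q^\pi$, the record has mean $W(x_S)$ and lies in
$[0,2q^\pi(x_S)]$. Let $\hat w(x_S)$ average $M=\lceil4n^2/\delta^2\rceil$
independent records drawn from the seed. Its expected absolute error is at most
$q^\pi(x_S)/\sqrt M$. Lemma~\ref{lem:estimates} gives
$\E\|\tq^\sigma-W\|\le n/\sqrt M\le\delta/2$, and $\|W-P\|\le\varepsilon$.
One prediction uses at most $2nVM$ calls.
\end{proof}

This is ordinary importance sampling. We next show that no method reaches high
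precision at a cost polynomial in $n$ and $\ln(1/\delta)$.

\subsection{Uniform Level: Exact Coherence Is Exponentially Expensive}

\begin{theorem}[Uniform Lower Bound]\label{thm:uni-lower}
There is an absolute constant $c>0$ such that every $\delta$-repair for the
uniform promise with $s\le2^{n/4}$ has
\[
Q\ge c\,\varepsilon^2n^{-4}\min\{1/\delta,\,3^{n/2}\}^{1/54}.
\]
In particular, $\delta=0$ requires $2^{\Omega(n)}$ calls, even for
$\varepsilon=2^{-n/200}$.
\end{theorem}

We first describe the hard predictors. Put $\Omega=\{0,1\}^n$, $N=2^n$ and
$\xi=\varepsilon/(2n)$. Let $k$ be the least integer with
$2^k\ge64n^3/\varepsilon^2$. If $k>n$ or $n<32$, the claimed bound is below $1$
for small $c$, so assume neither holds.

Call $F:\Omega\to\{0,1\}$ \emph{balanced} if its mean on every subcube of
dimension at least $k$ lies in $[\frac{1-\xi}2,\frac{1+\xi}2]$. A sum of $M$
uniform $2n$-wise independent signs has $2n$th moment at most $(2nM)^n$. For
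$M\ge2^k$ it therefore exceeds $\xi M$ in absolute value with probability at
most $(2n/(\xi^2M))^n\le8^{-n}$. There are $3^n$ subcubes. So if the bits of
$F$ are uniform and $2n$-wise independent,
\begin{equation}\label{eq:balanced}
\Pr(F\text{ is not balanced})\le(3/8)^n.
\end{equation}

Let $P_F$ be uniform on $F^{-1}(1)$. At a context with at most $k$ masked
positions and a completion in $F^{-1}(1)$, let $q_F$ return the exact
conditionals of $P_F$. At every other context let it return the uniform law on
$\{0,1\}$. If $F$ is balanced and more than $k$ positions are masked, the true
probabilities of $0$ and $1$ lie in $[\frac{1-\xi}2,\frac{1+\xi}2]$. Hence
$(q_F,P_F)$ meets the uniform promise.

A call to $q_F$ reads at most $2^k$ bits of $F$. Given the seed and the advice,
each prefix probability of $\tq$ is thus computed by a decision tree that reads
at most
\begin{equation}\label{eq:K}
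K=nQ2^k\le128\,n^4Q/\varepsilon^2
\end{equation}
bits of $F$.

\begin{proposition}[Coherence Requires Many Reads]\label{prop:local}
Let $F$ be a uniformly random balanced table, let $1\le m\le n/2$ be an
integer, and let $s\le2^{n/4}$. Suppose that a repair applied to $q_F$ has
$\E\inc(\tq)\le3^{-m}$ and $\E\err(\tq,P_F)\le0.22$, with expectations over $F$
and $\omega$. Then $K\ge c_0(4/3)^{m/14}$ for an absolute constant $c_0>0$.
\end{proposition}

\begin{proof}
We change $F$ on a sparse set and show that the repaired probability of a
changed point hardly moves.

\emph{Step 1: a posterior copy of the table.}
Independently of $(F,\omega)$, draw:
\begin{itemize}[leftmargin=*,nosep]
\item a uniform set $B\subseteq\Omega$ of size $b=2^{n-m}$, and a uniform point
$e\in B$;
\item a uniform set $J\subseteq[n]$ of size $m$, and a uniform order $\sigma$;
\item for each $U\subseteq J$, a uniform order $\sigma_U$ among those whose
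last $|U|$ positions form $U$.
\end{itemize}
Then $e$ is uniform on $\Omega$. Given $e$, each other point lies in $B$ with
probability at most $2^{-m}$.

Let $O=(\omega,\alpha,B,F|_{\Omega\setminus B})$, and draw $F'$ afresh from the
conditional law of $F$ given $O$. Exchanging $F$ and $F'$ preserves the joint
law of all the variables. The two tables agree outside $B$ and produce the same
advice.

At least half of all tables are balanced, so $F$ has entropy at least $N-1$
bits. Hence $H(F|_B\mid O)\ge b-s-1$. Let $p=\Pr(F(e)=1\mid O,e)$ and let $h$ be
the binary entropy function. Subadditivity gives $\E h(p)\ge1-(s+1)/b$.
Pinsker's inequality gives $2p(1-p)\ge\frac12-(1-h(p))$. Since $b\ge2^{n/2}$
and $n\ge32$,
\begin{equation}\label{eq:differ}
\Pr(F(e)\ne F'(e))=\E[2p(1-p)]\ge\tfrac12-\tfrac{s+1}b\ge0.49.
\end{equation}

Let $\tq,\tq'$ be the repaired predictors for $F,F'$, and let $W,W'$ be their
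mixtures over orders. By Proposition~\ref{prop:joint},
\begin{equation}\label{eq:mix}
\E\|\tq^\sigma-W\|\le3^{-m},\qquad \E\|W-P_F\|\le0.22,
\end{equation}
and the same holds for the primed objects. For $D,U\subseteq J$, writing
$U^c=[n]\setminus U$, define
\begin{gather*}
d(D)=N\!\!\sum_{x\in\Sigma^n:\ \{i\,:\,x_i\ne e_i\}=D}\!\!\bigl(W(x)-W'(x)\bigr),
\qquad \Lambda=\sum_{D\subseteq J}|d(D)|,\\
g(U)=\sum_{D\subseteq U}d(D)=N\bigl(W(e_{U^c})-W'(e_{U^c})\bigr).
\end{gather*}
Our aim is to bound $d(\emptyset)=N(W(e)-W'(e))$.

\emph{Step 2: the total change is $O(K)$.}
We have $\Lambda\le N\sum_{x:\,x_{J^c}=e_{J^c}}|W(x)-W'(x)|$. A given $x$
appears in this sum with probability at most $2^m/N$. By \eqref{eq:mix},
replacing $W,W'$ by $\tq^\sigma,(\tq')^\sigma$ changes the expectation of the
right side by at most $4(2/3)^m\le4$.

Let $R_x$ be the set of bits read when computing $\tq^\sigma(x)$ from $F$. The
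runs on $F$ and $F'$ coincide until they first read a bit in $B$. So either
both read such a bit, or they return the same value. Given
$(F,\omega,\sigma,J)$,
\[
\Pr(x_{J^c}=e_{J^c},\ R_x\cap B\ne\emptyset)
\le\Pr(e\in R_x)+\frac{2^m}N\,K2^{-m}\le\frac{2K}N.
\]
On this event, bound $|\tq^\sigma(x)-(\tq')^\sigma(x)|$ by the sum of the two
probabilities. They contribute equally by exchangeability, and each sums to one
over $x$. Thus
\begin{equation}\label{eq:Lambda}
\E\Lambda\le4+4K\le8K.
\end{equation}

\emph{Step 3: heavily masked marginals rarely change.}
Let $I_U$ indicate that the computation of the prefix probability
$\tq^{\sigma_U}(e_{U^c})$ reads a bit in $B$. Given
$(F,\omega,J,\sigma_U,e_{U^c})$, the set of bits read is fixed, while $e$ is
uniform on $2^{|U|}$ points. So $I_U=1$ with probability at most
$K(2^{-|U|}+2^{-m})\le2K2^{-|U|}$. Put
\[
\zeta_U=N|W(e_{U^c})-\tq^{\sigma_U}(e_{U^c})|
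+N|W'(e_{U^c})-(\tq')^{\sigma_U}(e_{U^c})|.
\]
If $I_U=0$, the two prefix probabilities agree, so $|g(U)|\le\zeta_U$. In all
cases $|g(U)|\le\Lambda$. Therefore
\begin{equation}\label{eq:g}
|g(U)|\le\zeta_U+\Lambda I_U.
\end{equation}
When $U$ is a uniform $j$-subset of $J$, the order $\sigma_U$ is uniform.
Averaging over $e$ and using \eqref{eq:mix} then gives
$\E\zeta_U\le4\cdot2^j3^{-m}$. By the binomial theorem, the sums
\[
X=\sum_{U\subseteq J}4^{|U|-m}\zeta_U,\qquad
Y=\sum_{U\subseteq J}4^{|U|-m}I_U
\]
satisfy
\begin{equation}\label{eq:XY}
\E X\le4\cdot3^{-m}(9/4)^m=4(3/4)^m,\qquad \E Y\le2K(3/4)^m.
\end{equation}

\emph{Step 4: extrapolation to a single point.}
Since $\sum_{U:\,D\subseteq U\subseteq J}z^{|U|}(1-z)^{m-|U|}=z^{|D|}$, we have
\[
G(z):=\sum_{D\subseteq J}d(D)z^{|D|}
=\sum_{U\subseteq J}g(U)z^{|U|}(1-z)^{m-|U|}.
\]
The first expression gives $|G|\le\Lambda$ on the unit circle. On the arc
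$|\arg z|\le\pi/13$ we have $|1-z|\le1/4$, so the second expression and
\eqref{eq:g} give $|G|\le X+\Lambda Y$. By Jensen's formula, $\ln|G(0)|$ is at
most the mean of $\ln|G|$ over the circle. Hence
\[
|d(\emptyset)|^{13}=|G(0)|^{13}\le\Lambda^{12}(X+\Lambda Y).
\]
With probability at least $0.99$, each of $\Lambda,X,Y$ is at most $300$ times
its bound in \eqref{eq:Lambda} or \eqref{eq:XY}. On that event,
$|d(\emptyset)|^{13}\le C_1K^{14}(3/4)^m$ for an absolute constant $C_1$.

\emph{Step 5: contradiction.}
Suppose that $K<c_0(4/3)^{m/14}$, where $C_1c_0^{14}=0.01^{13}$. By
\eqref{eq:differ}, with probability at least $0.48$ we have both
$N|W(e)-W'(e)|\le0.01$ and $F(e)\ne F'(e)$. The latter implies
$N|P_F(e)-P_{F'}(e)|\ge2/(1+\xi)\ge1.95$. Consequently
\[
\E\bigl[N|W(e)-P_F(e)|+N|W'(e)-P_{F'}(e)|\bigr]\ge0.48\cdot1.94>0.93.
\]
The left side is at most $4\,\E\|W-P_F\|\le0.88$, a contradiction.
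\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni-lower}]
Take $m=\lfloor\min\{n/2,\log_3(1/\delta)\}\rfloor$ in
Proposition~\ref{prop:local}. Then use $(4/3)^{1/14}>3^{1/54}$ and
\eqref{eq:K}.
\end{proof}

The proof allows the repaired law to use tokens that $P_F$ never uses. A repair
therefore cannot escape the bound by moving surplus probability to spare
vocabulary.

\subsection{Circuit Level: Small Predictors Are Also Hard}

Here a polynomial-time repair has a seed of polynomial length and outputs
rational probabilities. A quantity is \emph{negligible} if it decays faster
than every inverse polynomial in $n$.

\begin{corollary}[Polynomial-Size Predictors]\label{cor:prf}
Fix $\varepsilon$ and $V$, and assume that pseudorandom functions~\cite{ggm}
exist. There is a polynomial $p$ with the following property. No
polynomial-time repair without advice has negligible expected incoherence and
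expected error at most $1/5$ on all pairs $(q,P)$ that meet the uniform promise
and in which $q$ has a circuit of size $p(n)$.
\end{corollary}

\begin{proof}
Let $F$ be the exclusive or of a pseudorandom function and an independent
polynomial-size $2n$-wise independent function. Then $F$ is pseudorandom and
satisfies \eqref{eq:balanced}, and $q_F$ has a circuit of fixed polynomial
size. Suppose that a repair as described exists.

Consider the test that draws $\omega,\sigma,\tau$ and $x\sim\tq^\sigma$, and
accepts with probability $(1-\tq^\tau(x)/\tq^\sigma(x))_+$. Its acceptance
probability is $\E\inc(\tq)$. A second test replaces $\tq^\tau(x)$ by
$2F(x)/N$, with $F=0$ outside $\Omega$. For balanced $F$ its acceptance
probability is within $\xi$ of $\E_\omega\err(\tq,P_F)$.

Up to negligible rounding, both tests run in polynomial time with oracle access
to $F$. Their acceptance probabilities thus change negligibly when $F$ is
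replaced by a uniform table, and then by a uniform balanced table. For the
latter, $\E\inc(\tq)$ is negligible and $\E\err(\tq,P_F)\le1/5+o(1)$.
Proposition~\ref{prop:local} now applies with $m=\lceil C\ln n\rceil$, for
every constant $C$ and all large $n$. This contradicts the polynomial bound
\eqref{eq:K} on $K$.
\end{proof}

\subsection{Average Level: Repair from Nearby Orders}

Under the average promise, the model may be useless on the mask we are asked
about. We will sample from nearby masks instead. The tool is reverse
hypercontractivity, in the following form due to Mossel, Oleszkiewicz and
Sen~\cite{mos}. Let $u$ have a product law, and obtain $u'$ by redrawing each
coordinate independently with probability $\lambda\in(0,1)$. If $A$ and $B$
have measure at least $\eta$, then
\begin{equation}\label{eq:rh}
\Pr(u\in A,\ u'\in B)\ge\eta^{2/(1-\sqrt{1-\lambda})}\ge\eta^{4/\lambda}.
\end{equation}

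\begin{theorem}[Average Upper Bound]\label{thm:avg-upper}
For an absolute constant $C$, the average promise has a $\delta$-repair with no
advice, expected error at most $2\varepsilon+\delta/2$, and
\[
Q\le V^{C\sqrt{n\min\{n,\ \ln(n/\delta)\}}}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the target law.}
For independent uniform orders $\tau,\tau'$, put
\[
t(x)=\min\{q^\tau(x),q^{\tau'}(x)\},\qquad w(x)=\E_{\tau,\tau'}t(x).
\]
The mass of $w$ is $Z=1-\inc(q)\in[\frac12,1]$. The law $W=w/Z$ satisfies
$\|W-P\|\le\sum_x(P(x)-w(x))_+\le2\varepsilon$. It suffices to achieve
$\E\err(\tq,W)\le\delta/2$.

Set $\eta=\delta/(28n)$ and $L=\ln(1/\eta)$. If $L\ge n$, which includes
$\delta=0$, read all of $q$ in at most $(V+1)^n$ calls and return the
conditionals of $W$. Otherwise set $R=\sqrt{nL}$, $\lambda=R/n$ and
$M=\lceil2Le^{4R}\rceil$.

\emph{Step 2: nearby orders.}
For each $S$, the seed draws $u\in[0,1]^n$ uniformly, conditioned on its $|S|$
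smallest coordinates being those in $S$. It then draws $M$ conditionally
independent copies $u'$ as in \eqref{eq:rh}. Let $\pi_j$ sort the $j$th copy,
and let $T_j$ consist of the first $|S|$ positions of $\pi_j$. Call $j$
\emph{near} if $|S\triangle T_j|\le14R$.

Let $S$ be uniform among sets of a given size, so that $u$ is uniform on
$[0,1]^n$. We claim that, for any fixed set $\mathcal G$ of orders of measure at
least $\eta$,
\begin{equation}\label{eq:hit}
\Pr(\text{no near $j$ has }\pi_j\in\mathcal G)\le2\eta.
\end{equation}
Indeed, let $A$ be the set of $u$ with $\Pr(\pi_1\in\mathcal G\mid u)<e^{-4R}$.
Since $\eta^{4/\lambda}=e^{-4R}$, inequality \eqref{eq:rh} forces $A$ to have
measure less than $\eta$. Redrawing one coordinate changes the set of the $|S|$
smallest by at most one swap. The number of redrawn coordinates is binomial
with mean $R$, so it exceeds $7R$ with probability at most
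$e^{(e-1)R-7R}\le e^{-4R}/2$. For $u\notin A$, each $j$ is therefore near and
has $\pi_j\in\mathcal G$ with probability at least $e^{-4R}/2$. All $M$ fail
with probability at most $e^{-L}=\eta$, which proves \eqref{eq:hit}.

\emph{Step 3: a proposal.}
Given $x_S$, run along $\pi_j$. Keep the given tokens on $S$, draw uniform
tokens on $T_j\setminus S$, and draw each other token from $q$ given the tokens
earlier in $\pi_j$. Let $\kappa_j(x\mid x_S)$ be the resulting law. Define a
probability law on $\Sigma^S$ by
$\nu_j(x_S)=V^{-|S\setminus T_j|}q^{\pi_j}(x_{S\cap T_j})$.

In the product $q^{\pi_j}(x)$, bound the prefix probability of $x_{T_j}$ by
$q^{\pi_j}(x_{S\cap T_j})$, and bound the factors at $S\setminus T_j$ by $1$.
This gives
\[
q^{\pi_j}(x)\le V^{|S\triangle T_j|}\,\nu_j(x_S)\,\kappa_j(x\mid x_S).
\]
Let $\kappa$ and $\nu$ be the averages over $j$, and put $\Gamma=M^2V^{14R}$.
For every near $j$,
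\begin{equation}\label{eq:dom}
q^{\pi_j}(x)\le\Gamma\,\nu(x_S)\,\kappa(x\mid x_S).
\end{equation}

\emph{Step 4: the estimates.}
Let $\hat w(x_S)$ average $M'=\lceil\Gamma/\eta^2\rceil$ independent copies of
$t(x)/\kappa(x\mid x_S)$, each with fresh $x\sim\kappa(\cdot\mid x_S)$ and
fresh $\tau,\tau'$. One prediction needs at most $VM'n(M+3)$ calls. This is
$V^{O(R)}$, because $\ln n\le L\le R$.

Fix $S$ and the orders $\pi_j$. Call $(x,\tau,\tau')$ \emph{light} if
$t(x)\le\Gamma\nu(x_S)\kappa(x\mid x_S)$, and \emph{heavy} otherwise. Split
$w=w_1+w_2$ accordingly. The light part of one copy has mean $w_1(x_S)$ and is
at most $\Gamma\nu(x_S)$. The heavy part has mean at most $w_2(x_S)$. By
Cauchy--Schwarz,
\[
\sum_{x_S}\E|\hat w(x_S)-w(x_S)|
\le\sum_{x_S}\sqrt{\frac{\Gamma\nu(x_S)w_1(x_S)}{M'}}+2|w_2|_1
\le\eta+2|w_2|_1 .
\]

Now average over the $\pi_j$ and a uniform $S$ of the given size. For fixed
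$(x,\tau,\tau')$, let $\mathcal G=\{\pi:q^\pi(x)\ge t(x)\}$. If $\mathcal G$ has
measure at least $\eta$, then \eqref{eq:hit} and \eqref{eq:dom} show that the
triple is heavy with probability at most $2\eta$. Such triples contribute at
most $2\eta$ to $\E|w_2|_1$.

If $\mathcal G$ has measure less than $\eta$, then so does its subset
$\{\pi:q^\pi(x)\ge q^{\tau'}(x)\}$. For each $x$, the latter happens for at
most an $\eta$ fraction of the orders $\tau'$. Since $t(x)\le q^\tau(x)$, these
triples contribute at most $\eta$.

Thus $\E|w_2|_1\le3\eta$. Lemma~\ref{lem:estimates} gives
$\E\err(\tq,W)\le7n\eta/Z\le\delta/2$.
\end{proof}

\subsection{Average Level: A Matching Lower Bound}

\begin{theorem}[Average Lower Bound]\label{thm:avg-lower}
Let $n$ be a multiple of $8$ that is sufficiently large in terms of
$\varepsilon$, and let $\delta\le(\varepsilon/2)^{1024}$. Every
$\delta$-repair for the average promise with $s\le V^{n/4}$ has
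\[
Q\ge V^{\frac1{512}\sqrt{n\min\{n,\ \ln(1/\delta)\}}}.
\]
\end{theorem}

\begin{proof}
Put $b=n/8$, $\ell=\min\{b,\ln(1/\delta)\}$ and
$r=\lfloor\sqrt{b\ell}/16\rfloor$. For large $n$ we have
$\ell\ge1024\ln(2/\varepsilon)$ and $\sqrt b\le\sqrt{b\ell}/32\le r\le b/16$.

\emph{Step 1: typical and far orders.}
Let $A$ be the first half of the positions. Let $H(\sigma)$ count the positions
of $A$ among the last $2b$ positions of $\sigma$. Call $\sigma$ \emph{typical}
if $H\le b+r$, and \emph{far} if $H\ge b+2r$. By Hoeffding's inequality for
sampling without replacement~\cite{hoeffding}, a uniform order fails to be
typical with probability at most $e^{-r^2/b}\le\varepsilon/2$.

The probabilities $p_j=\Pr(H=b+j)$ are symmetric and unimodal, and $H$ has
variance at most $b/2$. Chebyshev's inequality gives $p_0\ge1/(6\sqrt b)$. For
$j\ge0$ with $2j+1\le b/2$,
\[
\frac{p_{j+1}}{p_j}=\frac{b-j}{b+j+1}\cdot\frac{3b-j}{3b+j+1}
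\ge\Bigl(1-\frac{2j+1}b\Bigr)^2\ge e^{-4(2j+1)/b}.
\]
So $p_j\ge p_0e^{-4j^2/b}$ for $0\le j\le b/4$. Summing over $2r\le j\le4r$
gives
\begin{equation}\label{eq:far}
\Pr(\sigma\text{ is far})\ge\tfrac16e^{-64r^2/b}\ge\tfrac16e^{-\ell/4}.
\end{equation}

\emph{Step 2: the predictor.}
Put $T=(20/\varepsilon)^2$. Form $\mathcal L\subseteq\Sigma^n$ by including each
sequence independently with probability $TV^{-2b}$, and let $P$ be uniform on
$\mathcal L$. Call a masked set $U$ \emph{served} if $|U|\le2b$ and
$|U\cap A|\le b+r$. At a context with a served mask and a completion in
$\mathcal L$, let $q$ return the exact conditionals of $P$. Elsewhere let it
return the uniform law on $\Sigma$.

For an order $\sigma$, let $S$ consist of its first $6b$ positions. Let
$N(x_S)$ count the completions of $x_S$ in $\mathcal L$, and put
\[
D_\sigma=V^{-6b}\sum_{x_S}|N(x_S)/T-1|.
\]
Then $\E_{\mathcal L}D_\sigma\le T^{-1/2}=\varepsilon/20$. So the event
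$\mathcal A=\{\E_\sigma D_\sigma\le\varepsilon/2\}$ has probability at least
$0.9$, and it implies $\mathcal L\ne\emptyset$.

By \eqref{eq:normalize}, the marginal of $P$ on $S$ is within $D_\sigma$ of
uniform. A typical order draws $x_S$ uniformly and then follows the
conditionals of $P$, so $\|q^\sigma-P\|\le D_\sigma$. Hence the average promise
holds on $\mathcal A$. Comparing $\tq^\sigma$ with its mixture over orders and
using \eqref{eq:far}, we get on $\mathcal A$
\begin{equation}\label{eq:faracc}
\E_\omega\,\E_{\sigma\text{ far}}\|\tq^\sigma-P\|
\le6e^{\ell/4}\delta+\tfrac15\le\tfrac13.
\end{equation}

\emph{Step 3: far orders rarely find a completion.}
Fix a far order $\sigma$, a seed and an advice string $\alpha$. Let
$h_\alpha(x_S)$ be the probability that decoding with $\tq$ along $\sigma$
completes $x_S$ to a member of $\mathcal L$. Let $\bar h_\alpha$ be its average
over uniform $x_S$.

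A \emph{round} draws $x_S$ uniformly, decodes, and reads the membership bit of
the result. A call with a served mask is simulated by reading the bits of all
completions of its context, and other calls read nothing. A round thus reads at
most $2nQV^{2b}$ bits. A served mask omits at least $r$ of the positions outside
$S$. So at most $2nQV^{2b-r}$ of the bits read belong to completions of $x_S$.

Run $k=V^{2b}$ rounds on the same $\mathcal L$, and condition on everything
seen before the current round. The new $x_S$ has a previously read completion
with probability at most $2knQV^{2b}/V^{6b}\le2nQV^{-r}$. Otherwise the bits of
its completions are fresh, and the round finds a member of $\mathcal L$ among
them with probability at most $2nQTV^{-r}$. Therefore
$\E_{\mathcal L}\bar h_\alpha^{\,k}\le(4nQTV^{-r})^k$. Since $s\le k$,
\begin{equation}\label{eq:advice}
\E_{\mathcal L}\max_\alpha\bar h_\alpha
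\le\Bigl(\sum_\alpha\E_{\mathcal L}\bar h_\alpha^{\,k}\Bigr)^{1/k}
\le8nQTV^{-r}.
\end{equation}

\emph{Step 4: conclusion.}
On $\mathcal A$, with the actual advice, the inequality
$\min\{y,z\}\le\sqrt{yz}$ and Cauchy--Schwarz give
\begin{align*}
1-\|\tq^\sigma-P\|
&\le\sum_{x_S}\min\{P(x_S),\ \tq^\sigma(x_S)h_\alpha(x_S)\}\\
&\le\Bigl(\sum_{x_S}P(x_S)h_\alpha(x_S)\Bigr)^{1/2}
\le(D_\sigma+\bar h_\alpha)^{1/2}.
\end{align*}
Average over $\mathcal L$, $\omega$ and far $\sigma$. By \eqref{eq:faracc} and
\eqref{eq:advice},
\[
0.9\cdot\tfrac23\le(\varepsilon/20+8nQTV^{-r})^{1/2}.
\]
Hence $Q\ge V^r/(32nT)$, which is at least $V^{r/2}$ for large $n$ because
$r\ge\sqrt b$. Finally $r/2\ge\sqrt{b\ell}/64$ and
$b\ell\ge n\min\{n,\ln(1/\delta)\}/64$.
\end{proof}

\begin{corollary}[Optimal Order of the Exponent]\label{cor:sharp}
Fix $\varepsilon$. For all large multiples $n$ of $8$ and all
$e^{-n}\le\delta\le1/n$, the least number of calls in a $\delta$-repair for the
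average promise is $V^{\Theta(\sqrt{n\ln(1/\delta)})}$. This holds for every
advice length $s\le V^{n/4}$, with absolute implied constants.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:avg-upper} and~\ref{thm:avg-lower}, using
$\ln(n/\delta)\le2\ln(1/\delta)$.
\end{proof}

\begin{table}[t]
\centering\small
\caption{Calls per Prediction for Fixed $\varepsilon$}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Promise}&\textbf{Incoherence}&\textbf{Lower bound}&\textbf{Upper bound}\\
\midrule
Uniform&$\delta\ge3^{-n/2}$&$\Omega(n^{-4}\delta^{-1/54})$&$O(Vn^3\delta^{-2})$\\
Uniform&$\delta=0$&$2^{\Omega(n)}$&$(V+1)^n$\\
Average&$e^{-n}\le\delta\le1/n$&$V^{\Omega(\sqrt{n\ln(1/\delta)})}$&
$V^{O(\sqrt{n\ln(1/\delta)})}$\\
Average&$\delta=0$&$V^{\Omega(n)}$&$(V+1)^n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope, Assumptions, and Limitations}

\subsection{What the Theorems Cover}

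Theorems~\ref{thm:uni-lower} and~\ref{thm:avg-lower} place no limit on
computation between calls. They cover ensembling over orders, Monte Carlo
marginalization, local projection and a learned correction network on top of a
frozen model.

\subsection{Explicit Assumptions}

\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*}.]
\item \textbf{Black-box access.} At prediction time the repair sees the model
only through calls and advice.
\item \textbf{One predictor.} Once the seed and advice are fixed, an answer
does not depend on which questions were asked earlier.
\item \textbf{Worst-case data.} The repair must work for every pair that meets
the promise.
\item \textbf{Cost in calls.} The upper bounds count calls and assume exact
arithmetic.
\end{enumerate}

\subsection{Scope Boundaries}

The results do not exclude cheap coherent models for structured data, such as
hidden Markov sources. Nor do they exclude methods that inspect the weights of
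a small network. Corollary~\ref{cor:prf} allows no advice, since advice could
contain the whole circuit. The constants are not optimized, and the lower
bounds describe growth rates only.

\section{Discussion}

\subsection{Summary of Results}

Table~\ref{tab:summary} collects the bounds.
\begin{enumerate}[leftmargin=*]
\item \textbf{Uniform accuracy} (Theorems~\ref{thm:uni-upper}
and~\ref{thm:uni-lower}): the cost grows as a power of $1/\delta$ and is
exponential in $n$ at $\delta=0$.
\item \textbf{Small models} (Corollary~\ref{cor:prf}): given pseudorandom
functions, efficient black-box repair cannot make the incoherence negligible.
\item \textbf{Average accuracy} (Corollary~\ref{cor:sharp}): the cost is
$V^{\Theta(\sqrt{n\ln(1/\delta)})}$.
\end{enumerate}

\subsection{Relationship to Existing Work}

Arnold and Press~\cite{press} characterized compatible pairs of conditionals,
and Arnold and Gokhale~\cite{gokhale} studied the most nearly compatible joint
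law for explicit tables. Torroba Hennigen and Kim~\cite{hennigen} applied such
constructions to masked language models on pairs of tokens. Wu et
al.~\cite{wu} consider coherent projection of black-box predictions in a
finite-query setting. We know of no earlier lower bound on the number of calls
needed to repair a predictor across all masks.

Two hardness results are closest to ours. Emerson~\cite{emerson} proved that
\emph{deciding} compatibility of two succinct conditionals is co-NP-complete
when they are positive and PSPACE-complete in general. A repair never has to
make that decision, because it may change the conditionals. Leland and
Choi~\cite{leland} proved that it is NP-hard to approximate an arbitrary
distribution by a model with tractable marginals. Under our uniform promise,
accurate approximations of all marginals are supplied as input, and
Theorem~\ref{thm:uni-lower} shows that making them agree is hard in itself.

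Several ingredients come from earlier work. Our notion of repair adapts local
reconstruction~\cite{saks}. Sharpening approximate marginals at polynomial cost
goes back at least to Sinclair and Jerrum~\cite{sj}, and we claim no new idea
in Theorem~\ref{thm:uni-upper}. Bounding a constant coefficient from values on
an arc is the method of Borwein and Erd\'elyi~\cite{be}. Complex-analytic
arguments of this kind were used for population recovery by De, O'Donnell and
Servedio~\cite{dos} and by Polyanskiy, Suresh and Wu~\cite{psw}. Removing
advice by playing many rounds, as in \eqref{eq:advice}, is the multi-instance
technique from cryptography; see Chung et al.~\cite{chung}.

\subsection{Open Problems}

\begin{itemize}[leftmargin=*]
\item \textbf{The uniform exponent.} The optimal power of $1/\delta$ lies
between $1/54$ and $2$. We have not determined it.
\item \textbf{Constant incoherence.} For small constant $\delta$, our exponents
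under the average promise differ by a factor of order $\sqrt{\ln n}$.
\item \textbf{Access to weights.} Is exact repair hard under a standard
assumption when the repair is given the circuit of the predictor?
\end{itemize}

\section{Conclusion}

An accurate masked model cannot in general be made exactly coherent with
polynomially many calls per prediction. Approximate coherence has polynomial
cost when the model is accurate in every context, and superpolynomial cost when
it is accurate only on average. Any efficient method that guarantees a single
joint law must therefore use the structure of the data or the internals of the
model.

\begin{thebibliography}{99}

\bibitem{uria} B.~Uria, I.~Murray, H.~Larochelle, \emph{A Deep and Tractable
Density Estimator}, ICML, 2014.

\bibitem{bert} J.~Devlin et al., \emph{BERT: Pre-training of Deep Bidirectional
Transformers for Language Understanding}, NAACL, 2019.

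\bibitem{ou} J.~Ou et al., \emph{Your Absorbing Discrete Diffusion Secretly
Models the Conditional Distributions of Clean Data}, ICLR, 2025.

\bibitem{hennigen} L.~Torroba Hennigen, Y.~Kim, \emph{Deriving Language Models
from Masked Language Models}, ACL, 2023.

\bibitem{sana} S.~Sana et al., \emph{Mixing Times of Glauber Dynamics on Masked
Language Models}, arXiv:2605.16378, 2026.

\bibitem{liu} S.~Liu, P.~J.~Ramadge, R.~P.~Adams, \emph{Generative
Marginalization Models}, ICML, 2024.

\bibitem{gokhale} B.~C.~Arnold, D.~V.~Gokhale, \emph{Distributions Most Nearly
Compatible with Given Families of Conditional Distributions}, TEST, 1998.

\bibitem{wu} Y.~Wu, F.~Zhou, J.~Zhou, G.~Lyu, \emph{Finite-Query Coherent
Projection of Black-Box Conditional Predictions}, arXiv:2610.30708, 2026.

\bibitem{ggm} O.~Goldreich, S.~Goldwasser, S.~Micali, \emph{How to Construct
Random Functions}, J.~ACM, 1986.

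\bibitem{mos} E.~Mossel, K.~Oleszkiewicz, A.~Sen, \emph{On Reverse
Hypercontractivity}, Geom.\ Funct.\ Anal., 2013.

\bibitem{hoeffding} W.~Hoeffding, \emph{Probability Inequalities for Sums of
Bounded Random Variables}, JASA, 1963.

\bibitem{press} B.~C.~Arnold, S.~J.~Press, \emph{Compatible Conditional
Distributions}, JASA, 1989.

\bibitem{emerson} G.~Emerson, \emph{On the Complexity of the Compatibility
Problem for Succinctly Encoded Conditional Distributions}, arXiv:2608.31120,
2026.

\bibitem{leland} J.~Leland, Y.~Choi, \emph{On the Hardness of Approximating
Distributions with Tractable Probabilistic Models}, NeurIPS, 2025.

\bibitem{saks} M.~Saks, C.~Seshadhri, \emph{Local Monotonicity Reconstruction},
SIAM J.\ Comput., 2010.

\bibitem{sj} A.~Sinclair, M.~Jerrum, \emph{Approximate Counting, Uniform
Generation and Rapidly Mixing Markov Chains}, Inform.\ Comput., 1989.

\bibitem{be} P.~Borwein, T.~Erd\'elyi, \emph{Littlewood-Type Problems on
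Subarcs of the Unit Circle}, Indiana Univ.\ Math.\ J., 1997.

\bibitem{dos} A.~De, R.~O'Donnell, R.~Servedio, \emph{Sharp Bounds for
Population Recovery}, Theory of Computing, 2020.

\bibitem{psw} Y.~Polyanskiy, A.~T.~Suresh, Y.~Wu, \emph{Sample Complexity of
Population Recovery}, COLT, 2017.

\bibitem{chung} K.-M.~Chung, S.~Guo, Q.~Liu, L.~Qian, \emph{Tight Quantum
Time-Space Tradeoffs for Function Inversion}, FOCS, 2020.

\end{thebibliography}
\end{document}
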